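# ON THE SAMPLE SIZE NEEDED FOR CROSS-VALIDATORY SUBSET SELECTION IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yao and Tong (1994) selected regressors by minimizing the leave-one-out error of a kernel estimate, and suggested that selection suffers less from dimensionality than estimation does. We examine this for the Gaussian kernel with a cross-validated bandwidth, in a normal linear model with independent standard normal regressors, of which a growing number $d$ are relevant. For every coefficient vector, the all-subset search misses the optimum subset with probability tending to one if the sample size satisfies $d\le N\le e^{c_0d}$, where $c_0$ is an absolute constant. When the squared coefficients follow a fixed positive non-increasing profile, there are about $\lambda d$ candidates and $\log N\sim\alpha d$, we find an explicit threshold $\alpha^*$. The search over nested subsets fails for $\alpha<\alpha^*$ and is consistent for $\alpha>\alpha^*$. The same threshold holds for the all-subset search if $\alpha^*\ge0.123\lambda$. For equal coefficients $\alpha^*=0$, so order determination can succeed with subexponential samples on which subset selection fails.

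*Key words and phrases:* Cross-validation, curse of dimensionality, kernel estimation, lower bound, order determination, subset selection.

## 0. Introduction

Kernel estimates have long been used to choose regressors without a parametric model. Zhang (1991) studied cross-validatory selection for independent data, and Cheng and Tong (1992) used it to determine the order of an autoregression. Yao and Tong (1994) allowed a search over all subsets, and proved consistency and efficiency for absolutely regular observations. Later developments include Vieu (1994), Tschernig and Yang (2000) and Hall, Li and Racine (2007). In these results the number $d$ of relevant regressors is fixed.

In their §3, Yao and Tong chose the bandwidth of a Gaussian kernel by cross-validation and found that the method did well with only a few hundred observations. They suggested that subset selection and order determination may be spared much of the exponential sample size that kernel estimation demands. This raises the question of how far consistency extends when $d$ grows.

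Two lines of work come close to this question. Comminges and Dalalyan (2012) showed that an exponential sample is necessary for variable selection in the worst case over a Sobolev class. Such a minimax bound does not say what happens at a given regression function, such as a linear one. Biroli and Mézard (2024) studied kernel density estimates with $N=e^{\alpha d}$ and found a critical bandwidth below which a few observations carry the weight. Zavatone-Veth and Pehlevan (2024) argued, by methods of statistical physics, that for spherical designs the Nadaraya–Watson estimate then shrinks the argument of a single-index function. The critical bandwidth and the shrinkage in our Lemma 1 are the phenomena found in these two papers. Neither paper considers selection.

We show that the all-subset search needs an exponential sample at *every* linear regression function with independent standard normal regressors. There are two causes. First, dropping weak regressors reduces the shrinkage applied to strong ones. This affects order determination too, and we find the exact exponent at which it stops. Second, among all subsets there are some on which two observations are the nearest neighbours of all the others. Such points are called hubs (Radovanović, Nanopoulos and Ivanović (2010)). We show that the search can place two hubs so that the kernel estimate becomes a crude linear classifier, which beats the estimate based on the correct subset.

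The model is set out in §1. In §2 we state the lower bound (Theorem 1), the threshold (Theorem 2) and the limiting prediction error (Theorem 3), and deduce them from four lemmas. Two examples are worked out in §3. The lemmas are proved in the appendices.

## 1. Model

Consider
$$Y_t=\beta'X_t+\epsilon_t,\qquad X_t\in R^L,\quad 1\le t\le N. \tag{1.1}$$
Limits are taken as $d\to\infty$, with $N$, $L\ge d$ and $\beta$ depending on $d$. We always assume (A1).

**(A1)** The $X_t\sim N(0,I_L)$ and $\epsilon_t\sim N(0,\sigma^2)$ are all independent, and $\sigma>0$ is fixed. Also $\|\beta\|=1$, and $\beta_j\ne0$ exactly when $j\le d$.

The optimum subset is then $S_0=\{1,\dots,d\}$, and $Y_t$ has variance $V=1+\sigma^2$. The threshold results need two more assumptions.

**(A2)** For $j\le d$, $\beta_j^2=M(j/d)-M((j-1)/d)$. Here $M(u)=\int_0^{\min(u,1)}m$, where $m$ is a fixed continuous, positive, non-increasing probability density on $[0,1]$.

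**(A3)** $d^{-1}\log N\to\alpha\in(0,\infty)$ and $L/d\to\lambda\in[1,\infty)$.

**Remark 1.** Yao and Tong assume bounded regressors. If each $X_{tj}$ is conditioned to lie in $[-d,d]$, their assumptions (M1)–(M7) hold for every $d$. When $\log(NL)=O(d)$, this changes the law of the sample by $o(1)$ in total variation. Our statements about selection probabilities then hold within their framework as well.

**Remark 2.** The selection problem itself is easy. Under (A2) with $L=O(d)$, thresholding $N^{-1}\sum_tX_{tj}Y_t$ recovers $S_0$ once $N/(d\log d)\to\infty$, by Bernstein's inequality.

The letters $c$ and $C$ denote positive constants that may change from line to line. Standard tail bounds are used as in Vershynin (2018).

## 2. Cross-Validatory Selection

Let $S\subset\{1,\dots,L\}$ be non-empty, and let $\|\cdot\|_S$ be the Euclidean norm of the coordinates in $S$. We index the bandwidth $h$ by $\tau=h^{-2}$ and put
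$$w_{st}=\frac{\exp(-\tau\|X_s-X_t\|_S^2/2)}{\sum_{i\ne s}\exp(-\tau\|X_s-X_i\|_S^2/2)}\quad(t\ne s),\qquad w_{ss}=0,\qquad \hat Y_s=\sum_tw_{st}Y_t,$$
$$\mathrm{CV}(S,\tau)=\frac1N\sum_s(Y_s-\hat Y_s)^2,\qquad \mathrm{CV}(S)=\inf_{\tau>0}\mathrm{CV}(S,\tau).$$

**The two criteria.** *Subset selection* chooses $S_{cv}$ to minimize $\mathrm{CV}(S)$ over all non-empty $S$. *Order determination* chooses $d_{cv}$ to minimize $\mathrm{CV}(\{1,\dots,k\})$ over $1\le k\le L$. Ties may be broken in any way.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. If* (A1) *holds and $d\le N\le e^{c_0d}$, then with probability tending to one some proper subset $T$ of $S_0$ has $\mathrm{CV}(T)<\mathrm{CV}(S_0)$. In particular, $P(S_{cv}=S_0)\to0$.*

To prove this we first describe the mean of the criterion. Write $\rho=\tau/(1+\tau)$ and
$$G(\tau)=2\rho-\rho^2,\qquad I(\rho)=\tfrac12\{\rho^2-\rho-\log(1-\rho)\}.$$
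The function $I$ increases from $0$ to $\infty$ on $(0,1)$. For $a>0$ define
$$\rho_*(a)=I^{-1}(a),\qquad \tau_*(a)=\frac{\rho_*(a)}{1-\rho_*(a)},\qquad g(a)=G(\tau_*(a)).$$

Fix $S$, restrict all regressor vectors to $S$, and put $k=|S|$ and $b=\|\beta_S\|^2$. Label the omitted observation $0$ and the others $1,\dots,n$, where $n=N-1$, and write $w_t$ for their weights. The residuals $\eta_t=Y_t-\beta_S'X_t$ have variance $V-b$ and are independent of the regressors in $S$. By rotation invariance,
$$E\,\mathrm{CV}(S,\tau)=R(k,b,\tau)\equiv(V-b)(1+W)+bD, \tag{2.1}$$
where $W=E\sum w_t^2$ and $D=k^{-1}E\|X_0-\sum w_tX_t\|^2$ do not depend on $b$. Put $R(S)=\inf_\tau R(k,b,\tau)$. Call a quantity *negligible* if it is $O(k^{-q})$ for every $q$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $k\to\infty$ with $a=k^{-1}\log N$ in a compact subset of $(0,\infty)$. Put $\tau_k=\tau_*(a)$ and $\theta_k=\tau_k-k^{-1/2}\log k$. The following hold uniformly in $b$ and $\tau$.*

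(i) *If $\tau\le\theta_k$, then $E(\hat Y_0-\rho\beta_S'X_0)^2$ and $R(k,b,\tau)-V+bG(\tau)$ are negligible.*

(ii) *If $\tau\ge\theta_k$, then $R(k,b,\tau)\ge V-bg(a)+\sigma^2W-Ck^{-1/5}$.*

Since $G$ is increasing, it follows that
$$R(S)=V-b\,g(k^{-1}\log N)+O(k^{-1/5}). \tag{2.2}$$

Let $\alpha_d=d^{-1}\log N$ and $s_N^2=N^{-1}\sum Y_t^2$, and let $\beta_{(k)}^2$ be the $k$th largest squared coefficient.

**Lemma 2.** *There are absolute constants $C_1,c_1>0$ and $A\ge1$ such that, if $d\le N\le e^d$, each of the following holds with probability tending to one.*

(i) $\mathrm{CV}(S_0)\ge s_N^2-C_1\alpha_d^{1/2}-Cd^{-1/4}$.

(ii) *For a given integer $k=k(d)$ with $A\log N\le k\le d$, some proper subset $T$ of $S_0$ has $\mathrm{CV}(T,1)\le s_N^2-c_1k\beta_{(k)}^2+CN^{-1/3}$.*

**Proof of Theorem 1.** Put $k_1=\lceil A\log N\rceil$ and $g_1=g(1/(2A))$. Choose $c_0<1/(2A)$ so small that
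$$C_1x^{1/2}\le\min\Big\{\frac{g_1}4,\ \frac{c_1}{4\log(1/x)}\Big\}\qquad\text{for }0<x\le c_0.$$
Then $k_1<d$ for large $d$. By passing to subsequences, it suffices to treat two cases.

Suppose that $\sum_{j\le k_1}\beta_{(j)}^2\ge1/2$. Let $T$ index these $k_1$ coefficients, and take $\tau=\tau_*(1/(2A))$. Lemma 1(i) and the law of large numbers give $\mathrm{CV}(T,\tau)\le s_N^2-g_1/2+o_p(1)$. Lemma 2(i) gives $\mathrm{CV}(S_0)\ge s_N^2-g_1/4-o_p(1)$, so $T$ is preferred.

Suppose instead that $\sum_{j>k_1}\beta_{(j)}^2>1/2$. Since $\sum_{k_1<k\le d}k^{-1}\le\log(1/\alpha_d)$, some $k>k_1$ has $k\beta_{(k)}^2\ge1/\{2\log(1/\alpha_d)\}$. By Lemma 2, with probability tending to one,
$$\mathrm{CV}(S_0)-\mathrm{CV}(T)\ge\frac{c_1}{4\log(1/\alpha_d)}-Cd^{-1/4}.$$
The right side is positive for large $d$, because $\alpha_d\ge1/d$. ∎

We turn to the exact exponent. Under (A2) and (A3), equation (2.2) says that the first $ud$ regressors reduce the prediction error by about $M(u)g(\alpha/u)$. Accordingly, define
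$$\alpha^*=\inf\{\alpha>0:\ M(u)\,g(\alpha/u)\le g(\alpha)\ \text{ for all }0<u<1\}, \tag{2.3}$$
and put $a_0=I\big((3-\sqrt5)/2\big)=0.1225\ldots$

**Theorem 2.** *Assume* (A1)–(A3). *Then $\alpha^*<\infty$, and $\alpha^*=0$ if and only if $M(u)\le\sqrt u$ on $[0,1]$. Moreover:*

(i) *if $\alpha<\alpha^*$, then $P(d_{cv}=d)\to0$ and $P(S_{cv}=S_0)\to0$;*

(ii) *if $\alpha>\alpha^*$, then $P(d_{cv}=d)\to1$;*

(iii) *if $\alpha>\max(\alpha^*,a_0\lambda)$, then $P(S_{cv}=S_0)\to1$.*

Adding or deleting one regressor changes the leading term in (2.2) by only $O(1/d)$, far less than the error term. The next two lemmas, proved in Appendices B and C, supply the precision that exact recovery requires.

**Lemma 3.** *Assume* (A1) *and* (A3).

(i) *Fix $\delta>0$, and let $\mathcal S$ be a non-random family of subsets of size at least $\delta d$. If $|\mathcal S|\le L$, or if $\alpha>a_0\lambda$, then $\max_{S\in\mathcal S}|\mathrm{CV}(S)-R(S)|=o_p(1/d)$.*

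(ii) *If* (A2) *also holds and $\delta$ is small enough, then $\min_{|S|<\delta d}\mathrm{CV}(S)\ge V-g(\alpha)/2$ with probability tending to one.*

**Lemma 4.** *Assume* (A1)–(A3) *with $\alpha>\alpha^*$, and fix $\delta>0$. For large $d$, every $S\ne S_0$ with $|S|\ge\delta d$ satisfies $R(S)\ge R(S_0)+c/d$.*

**Proof of Theorem 2.** With $\rho=\rho_*(a)$, put
$$\kappa(a)=\frac{ag'(a)}{g(a)}=\frac{I(\rho)}{\rho I'(\rho)}\cdot\frac{2-2\rho}{2-\rho}. \tag{2.4}$$
The series $I(\rho)=3\rho^2/4+\sum_{i\ge3}\rho^i/(2i)$ has positive coefficients, so $\rho I'/I$ increases from $2$. Hence $\kappa$ decreases strictly from $1/2$ to $0$. For $u<1$, the ratio
$$\frac{g(\alpha)}{g(\alpha/u)}=\exp\Big\{-\int_1^{1/u}\kappa(\alpha x)\frac{dx}x\Big\}$$
therefore increases strictly with $\alpha$, and it tends to $\sqrt u$ as $\alpha\to0$. This gives the criterion for $\alpha^*=0$.

The ratio is always at least $g(\alpha)$. For $u\ge1/2$ it is also at least $u^{\kappa(\alpha)}\ge1-2\kappa(\alpha)(1-u)$. Since $M(u)\le1-m(1)(1-u)$, the condition in (2.3) holds for large $\alpha$. Thus $\alpha^*<\infty$.

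Let $\alpha^*<\alpha'<\alpha$. The condition in (2.3) holds at $\alpha'$, and differentiating at $u=1$ gives $m(1)\ge\kappa(\alpha')$. By strict monotonicity, every $\alpha>\alpha^*$ satisfies
$$m(1)>\kappa(\alpha),\qquad M(u)g(\alpha/u)<g(\alpha)\quad\text{for all }u>0,\ u\ne1. \tag{2.5}$$
These are the only properties of $\alpha^*$ used in proving Lemma 4.

If $\alpha<\alpha^*$, some $u<1$ has $M(u)g(\alpha/u)>g(\alpha)$. By (2.2) and Lemma 3(i), the set $\{1,\dots,\lfloor ud\rfloor\}$ is preferred to $S_0$ with probability tending to one. This proves (i).

For (ii) and (iii), note that $\mathrm{CV}(S_0)\to V-g(\alpha)$ in probability. Lemma 3(ii) excludes the competitors of size less than $\delta d$. Lemmas 3(i) and 4 exclude the rest. ∎

Equation (2.2) and Lemma 3(i) also give the accuracy of the fit on the correct subset.

**Theorem 3.** *Under* (A1) *and* (A3), *$R(S_0)\to\sigma^2+\{1-\rho_*(\alpha)\}^2$, and $\mathrm{CV}(S_0)$ has the same limit in probability.*

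Thus no exponential sample size and no deterministic bandwidth gives prediction error $\sigma^2$ in the limit, which is the first kind of efficiency considered by Yao and Tong. In this sense selection is indeed cheaper than estimation.

**Remark 3.** Under (A2) and (A3), subset selection fails for $\alpha<\max(\alpha^*,c_0)$ and succeeds for $\alpha>\max(\alpha^*,a_0\lambda)$. Its exponent is therefore exactly $\alpha^*$ when $\alpha^*\ge a_0\lambda$. For smaller $\alpha^*$ we have determined the order of $\log N$ but not the constant.

## 3. Examples

**Example 1.** Let $Y_t=d^{-1/2}(X_{t1}+\dots+X_{td})+\epsilon_t$ and $L=2d$. Then $M(u)=u$ on $[0,1]$, so $\alpha^*=0$. Apply Theorems 2(ii) and 3 with $\alpha=1/i$, and let $i$ tend to infinity slowly with $d$. Together with Theorem 1, this yields sample sizes $N=e^{o(d)}$ for which
$$P(d_{cv}=d)\to1,\qquad P(S_{cv}=S_0)\to0,\qquad R(S_0)\to V.$$
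The order is found exactly, although the kernel estimate explains a vanishing share of the signal. This bears out the suggestion of Yao and Tong for order determination. On the same data, the all-subset search fails.

**Example 2.** Let $m$ fall linearly from $2-\mu$ to $\mu$, where $0<\mu\le1$. The smallest squared coefficient is then about $\mu$ times the average. The derivative of $\log\{M(u)g(\alpha/u)\}$ with respect to $\log u$ is $um(u)/M(u)-\kappa(\alpha/u)$, which decreases on $(0,1]$ to $\mu-\kappa(\alpha)$. Hence $\alpha^*=0$ for $\mu\ge1/2$, and otherwise $\alpha^*$ solves $\kappa(\alpha^*)=\mu$.

Table 1. Thresholds in Example 2, computed from (2.4)

| $\mu$ | 0.4 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|
| $\alpha^*$ | 0.063 | 0.31 | 0.76 | 1.58 |

Each entry is the exact exponent for order determination. When $L=2d$, the last three are also exact for subset selection. As $\mu\to0$, $\alpha^*\to\infty$. So no single exponential rate suffices for all linear models.

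## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the truncation argument of Chatterjee and Diaconis (2018) for importance sampling.

Let $\ell(x,\cdot)$ be the density of $\pi_x=N(\rho x,(1-\rho)I_k)$ with respect to $N(0,I_k)$. Then $w_t$ is proportional to $\ell_t=\ell(X_0,X_t)$. Let $\Pi$ be the law of $(X_0,X_t,\eta_t)$ when $X_t$ is drawn from $\pi_{X_0}$ instead. Under $\Pi$, $\log\ell$ is a sum of $k$ independent variables with mean $I(\rho)$. They are uniformly subexponential for $\tau\le\tau_k$.

(i) For $\tau\le\theta_k$ we have $kI(\rho)\le\log n-2c\sqrt k\log k$. By Bernstein's inequality, $B=\{\ell>ne^{-c\sqrt k\log k}\}$ has negligible $\Pi$-probability. Let $f_t=f(X_0,X_t,\eta_t)$ with $E_\Pi f^2\le C$. Bounding the conditional variance on $B^c$ and the mean on $B$ gives
$$E\Big|\frac1n\sum_t\ell_tf_t-E_\Pi(f\mid X_0)\Big|\le\Big\{\frac1nE_\Pi(\ell f^2;B^c)\Big\}^{1/2}+2E_\Pi(|f|;B), \tag{A.1}$$
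which is negligible.

Take $f=1$, and then $f=Y_t-\rho\beta_S'X_0$, which has conditional mean zero under $\Pi$. It follows that $\hat Y_0-\rho\beta_S'X_0$ is negligible outside an event of negligible probability. Its fourth moment is $O(k^2)$, since $|\hat Y_0|\le\max|Y_t|$. So its second moment is negligible. Finally, $E(Y_0-\rho\beta_S'X_0)^2=V-bG(\tau)$.

(ii) Now let $\rho$, $\ell$ and $\Pi$ correspond to $\theta_k$. Call $t$ *bad* if $X_0'X_t>k(\rho+k^{-1/5})$. This event has $\Pi$-probability at most $\exp(-2ck^{3/5})$. Outside an event of negligible probability,
$$\sum_{t\text{ bad}}\ell_t\le n\exp(-ck^{3/5}),\qquad\max_t\ell_t\ge n\exp(-C\sqrt k\log k).$$
The first bound is Markov's inequality. The second follows from (A.1) with $f$ the indicator of $\{\ell\ge n\exp(-C\sqrt k\log k)\}$, whose complement has negligible $\Pi$-probability.

For $\tau\ge\theta_k$ we have $w_t\le(\ell_t/\max_i\ell_i)^{\tau/\theta_k}\le\ell_t/\max_i\ell_i$. The bad indices therefore carry negligible weight, and $E\sum w_tX_0'X_t\le k(\rho+2k^{-1/5})$. By Schwarz' inequality,
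$$D\ge\Big\{k^{-1}E\,X_0'\Big(X_0-\sum w_tX_t\Big)\Big\}^2\ge1-g(a)-Ck^{-1/5}.$$
Substitute this in (2.1) and use $V-b\ge\sigma^2$. ∎

The next lemma reduces the infimum over bandwidths to a small grid.

**Lemma 5.** *Let $\log N=O(d)$, and let $\mathcal S$ be a family of $e^{O(d)}$ subsets, each of size $O(d)$. There is a non-random set $\mathcal T$ of $O(d^8)$ points such that, with probability tending to one, $\mathrm{CV}(S)\ge\min_{\tau\in\mathcal T}\mathrm{CV}(S,\tau)-d^{-2}$ for all $S\in\mathcal S$.*

**Proof.** Let $s,t,i$ be distinct. Given $X_t$ and $X_i$, the difference $\|X_s-X_t\|_S^2-\|X_s-X_i\|_S^2$ is normal with standard deviation $2\|X_t-X_i\|_S$. It therefore lies in $[-x^2,x^2]$ with probability at most $Cx$. By a union bound, with probability tending to one, all these differences exceed $e^{-d^2}$ in modulus, all squared distances are at most $d^2$, and $\max Y_t^2\le Cd$.

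On this event each row of weights is within $O(d^{-5})$, in $\ell_1$ norm, of the uniform weights when $\tau\le e^{-d}$. It is equally close to the nearest neighbour weights when $\tau\ge e^{2d^2}$. For every $\tau$,
$$\sum_t\Big|\frac{\partial w_{st}}{\partial\log\tau}\Big|=\sum_tw_{st}\Big|\log w_{st}-\sum_iw_{si}\log w_{si}\Big|\le2\log N.$$
A grid of mesh $d^{-6}$ for $\log\tau\in[-d,2d^2]$ thus approximates every $\mathrm{CV}(S,\tau)$ within $O(d^{-4})$. ∎

**Proof of Lemma 2.** (i) Let $\mathbf X$ be the $N\times d$ matrix of relevant regressors and $\mathbf W=(w_{st})$. Then $\mathrm{CV}(S_0,\tau)\ge s_N^2-2Y'\mathbf WY/N$. By rotation invariance we may replace $\beta$ by $\xi/\|\xi\|$, where $\xi\sim N(0,I_d)$ is independent of everything else. Then
$$\frac{Y'\mathbf WY}N=\frac d{\|\xi\|^2}Q_1+\frac{\sqrt d}{\|\xi\|}Q_2+Q_3,$$
where
$$Q_1=\frac{\xi'\mathbf X'\mathbf W\mathbf X\xi}{Nd},\qquad Q_2=\frac{\epsilon'(\mathbf W+\mathbf W')\mathbf X\xi}{N\sqrt d},\qquad Q_3=\frac{\epsilon'\mathbf W\epsilon}N.$$
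With probability tending to one, $\|\xi\|^2\ge d/2$ and, with absolute constants,
$$\|\mathbf X\|_{op}\le3\sqrt N,\qquad\max_t\|X_t\|^2\le Cd,\qquad\max_{s\ne t}X_s'X_t\le Cd\,\alpha_d^{1/2}.$$

Condition on such an $\mathbf X$. The mean of $Q_1$ is $(Nd)^{-1}\sum w_{st}X_s'X_t\le C\alpha_d^{1/2}$, and $Q_2,Q_3$ have mean zero. In Frobenius norm, $\|\mathbf W\|_F^2\le N$ and $\|\mathbf W\mathbf X\|_F^2\le CNd$. Hence $\|\mathbf X'\mathbf W\mathbf X\|_F^2\le CN^2d$ and $\|(\mathbf W+\mathbf W')\mathbf X\|_F^2\le CN^2$. So each $Q_i$ has variance $O(1/d)$.

A Gaussian quadratic form deviates from its mean by more than $x$ standard deviations with probability at most $Ce^{-cx}$, by the Hanson–Wright inequality. Take $x=d^{1/4}$ and a union bound over the grid of Lemma 5.

(ii) After permuting coordinates and changing signs, assume $\beta_1\ge\dots\ge\beta_d>0$. We construct a subset for every ordered pair $(p,q)$ of distinct observations, and choose the pair at the end.

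Call $j\le k$ *usable* if $X_{pj}$ and $-X_{qj}$ both lie in $[1/8,1/4]$. Then $z_j=(X_{pj}^2-X_{qj}^2)/2$ satisfies $|z_j|\le1/32$. Let $4c_2$ be the probability that $j$ is usable and $z_j>0$, and put $l=\lceil c_2k\rceil$. Except with probability $2e^{-ck}$, there are at least $l$ usable indices with each sign of $z_j$.

Choose $l$ usable indices in turn, each time with sign opposite to that of the running sum of the $z_j$ (either sign if the sum is zero). This gives a proper subset $T$ of $S_0$, depending only on $X_p$ and $X_q$, for which $z=\sum_Tz_j$ satisfies $|z|\le1/32$.

Condition on $X_p$ and $X_q$. Except with probability $CN^2e^{-cl}$, all distinct $s,t\notin\{p,q\}$ satisfy
$$\|X_s-X_t\|_T^2\ge1.8\,l,\qquad\|X_s-X_p\|_T^2\le1.2\,l,$$
since the means are $2l$ and at most $17l/16$. At $\tau=1$, row $s$ then puts weight at most $Ne^{-0.3l}$ outside $\{p,q\}$. This is at most $1/N$ if $A$ is large.

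Let $u$ equal $X_p-X_q$ on $T$ and zero elsewhere. Then
$$\frac{w_{sp}-w_{sq}}{w_{sp}+w_{sq}}=\psi_s\equiv\tanh\frac{u'X_s-z}2.$$
The non-zero entries of $u$ lie in $[1/4,1/2]$, so $\beta'u/\|u\|\ge\beta_k\sqrt l/2$ and $\|u\|\to\infty$. With $\zeta$ standard normal, for large $d$,
$$E(Y_s\psi_s\mid X_p,X_q)=\frac{\beta'u}{\|u\|}E\Big(\zeta\tanh\frac{\|u\|\zeta-z}2\Big)\ge y\equiv\frac{\beta_k\sqrt l}4,$$
because the last expectation tends to $\sqrt{2/\pi}$. By Hoeffding's inequality for sub-Gaussian variables, $N^{-1}\sum_{s\ne p,q}Y_s\psi_s\ge y-2N^{-1/3}$, except with probability $\exp(-cN^{1/3})$.

If $A$ is a large absolute constant, then with probability tending to one all these events hold for all pairs at once. Since $y\le1/4$, with probability tending to one there is also a pair with $|Y_p-y|\le N^{-1/3}$ and $|Y_q+y|\le N^{-1/3}$, while $\max|Y_t|\le\log N$ and $s_N^2\le2V$.

For that pair, $\hat Y_s=y\psi_s+O(N^{-1/3})$ uniformly in $s\ne p,q$. Rows $p$ and $q$ contribute $O(N^{-1}\log^2N)$. Since $|\psi_s|\le1$,
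$$\mathrm{CV}(T,1)\le s_N^2-2y^2+y^2+CN^{-1/3},$$
and $y^2\ge c_2k\beta_k^2/16$. ∎

## Appendix B: Proof of Lemma 3

(i) We show that, uniformly in $\tau$ and in $|S|\ge\delta d$, for large $d$,
$$\|\mathrm{CV}(S,\tau)-E\,\mathrm{CV}(S,\tau)\|_q\le e^{-cd}. \tag{B.1}$$
Here $\|\cdot\|_q$ is the $L_q$ norm. We prove this for $q=2$ in general, and for every fixed $q$, with $c$ independent of $q$, when $\alpha>a_0\lambda$. Part (i) then follows from Markov's inequality at level $d^{-2}$ and a union bound. The union is over $\mathcal S$, the grid of Lemma 5, and one near-minimizer of $R(k,b,\cdot)$ for each $S$.

We use Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005). Let $Z$ be a function of independent variables, and let $Z^{(t)}$ result from replacing the $t$th by an independent copy, over which $E^*$ averages. Then for $q\ge2$,
$$\|Z-EZ\|_q^2\le Cq\Big\|\sum_tE^*(Z-Z^{(t)})^2\Big\|_{q/2}.$$

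Restrict all vectors to $S$, and define
$$n_s(z)=\max\big[1,\#\{t\ne s:\|X_s-X_t\|\le\|X_s-z\|\}\big],\qquad\gamma(z)=\frac1N\sum_s\frac1{n_s(z)}.$$
The weights decrease with distance, so $w_{st}\le1/n_s(X_t)$. Likewise a replacement $(X^*,Y^*)$ receives weight at most $1/n_s(X^*)$. Hence, for $Z=\mathrm{CV}(S,\tau)$,
$$|Z-Z^{(t)}|\le8\bar Y^2\{\gamma(X_t)+\gamma(X^*)\},$$
where $\bar Y$ is the largest of $|Y^*|,|Y_1|,\dots,|Y_N|$. The event $\bar Y>d$ contributes at most $e^{-c_qd^2}$ to the norm. It therefore suffices to bound
$$U=\sum_t\gamma(X_t)^2+NE^*\gamma(X^*)^2.$$

Summing over ranks gives $\sum_t\gamma(X_t)\le2+\log N$. Also $E^*\{1/n_s(X^*)\}=\sum_{i=0}^nD_i/\max(1,i)$, where the $D_i$ are the spacings of $n$ independent uniform variables. Thus $\|NE^*\gamma(X^*)\|_q\le C_q\log N$. For any $x>0$ it follows that
$$\|U\|_q\le C_qx\log N+\|H\|_q,\qquad H=\#\{t:\gamma(X_t)>x\}+NP^*\{\gamma(X^*)>x\}. \tag{B.2}$$

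We next show that only points of small norm contribute to $H$. Put $a=k^{-1}\log N$ and $\rho=\rho_*(a)$. For a small fixed $\vartheta>0$, let
$$r=\max(0,\,1-3\rho+\rho^2+2\vartheta).$$
Use the notation of Appendix A with $\rho'=\rho-\vartheta/6$ in place of $\rho$. Let $\|x_0\|^2=k$ and $X\sim\pi_{x_0}$. Then $\|x_0-X\|^2/k$ has mean $2-3\rho'+\rho'^2\le1+r-3\vartheta/2$, and $k^{-1}\log\ell$ has mean $I(\rho')\le a-2c$. Both have variance $O(1/k)$, and both means are affine in $\|x_0\|^2/k$.

By a change of measure there is therefore $\vartheta'>0$ such that, whenever $|\,\|x_0\|^2/k-1|\le\vartheta'$,
$$P\{\|x_0-X_1\|^2\le(1+r-\vartheta)k\}\ge e^{ck}/(2N).$$
Call such an $x_0$ *regular*. For a small $c'>0$, Chernoff's bound shows that each of the following fails with probability at most $\exp(-e^{cd})$.

(a) Every regular $X_s$ has at least $e^{c'd}$ other sample points within squared distance $(1+r-\vartheta)k$.

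(b) For a given $z$ with $\|z\|^2\ge rk$, all but $2Ne^{-c'd}$ of the $X_s$ are regular and satisfy $\|X_s-z\|^2>(1+r-\vartheta)k$.

In (b), each $X_s$ violates the condition independently with probability at most $e^{-c'd}$. We may take $z=X_t$ or $z=X^*$ by conditioning on it. Together, (a) and (b) give $\gamma(z)\le3e^{-c'd}$. With $x=3e^{-c'd}$, therefore,
$$EH\le2NP(\|X_1\|^2<rk)+\exp(-e^{cd}).$$

If $\alpha>a_0\lambda$, then $\rho$ exceeds $(3-\sqrt5)/2$ by a fixed amount for every $S$, so $r=0$ for small $\vartheta$. Since $H\le2N$, every $\|H\|_q$ is then smaller than any exponential in $d$.

In general, $r>0$ and $\vartheta$ small imply $\rho<0.4$. In that case $a=I(\rho)\le\rho^2$ and $1-r\ge2.5\rho$, so
$$NP(\|X_1\|^2<rk)\le\exp\{ka-k(1-r)^2/4\}\le e^{-k\rho^2/2}.$$
Thus $EH\le e^{-cd}$ always. By (B.2), both forms of (B.1) follow.

(ii) Choose $\delta$ so that $M(\delta)<g(\alpha)/4$ and at most $e^{\alpha d/2}$ subsets have size less than $\delta d$. For such a subset write $Y=f+\eta$, with $f_t=\beta_S'X_t$. Then
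$$\mathrm{CV}(S,\tau)\ge N^{-1}\{\eta'\eta+2\eta'(f-\mathbf Wf)-2\eta'\mathbf W\eta\}.$$
The vector $\eta$ is independent of $(f,\mathbf W)$, and $\mathbf W$ has zero diagonal with $\|\mathbf W\|_F^2\le N$. Also $E\max f_t^2=O(d)$. So the right side has mean $V-b\ge V-M(\delta)$ and variance $O(d/N)$. Chebyshev's inequality, a union bound and Lemma 5 complete the proof. ∎

## Appendix C: Proof of Lemma 4

The idea is to couple neighbouring dimensions so that the error terms in (2.2) nearly cancel.

Rotate the regressors in $S$ so that $X_t=(A_t,Z_t)$, where $A_t$ is the component along $\beta_S$ and $Z_t\in R^{k-1}$. Then $Y_t=\sqrt b\,A_t+\sqrt{V-b}\,B_t$, with $A_t,B_t$ independent standard normal variables, and
$$w_t=\frac{v_tK_t}{\sum_iv_iK_i},\qquad K_t=e^{-\tau(A_t-A_0)^2/2},\qquad v_t\propto e^{-\tau\|Z_t-Z_0\|^2/2}. \tag{C.1}$$
The probability vector $v$ is independent of the $A_t$ and $B_t$.

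For any fixed probability vector $v$, define $w_t$ by the first two formulae in (C.1), and put
$$Q(v)=\sum v_t^2,\qquad\Delta(v,\tau,b)=E\Big(Y_0-\sum w_tY_t\Big)^2-V+bG(\tau).$$
For the random $v$ of (C.1), we then have
$$R(k,b,\tau)=V-bG(\tau)+E\Delta(v,\tau,b). \tag{C.2}$$

**Lemma 6.** *Let $\tau,\tau'$ lie in a compact subset of $(0,\infty)$, and let $b,b'\in[1/2,1]$. There are constants $C$ and $\nu\in(0,1)$, not depending on $v$ or its length, for which the following hold.*

(i) $|\Delta(v,\tau,b)|\le CQ(v)^\nu$.

(ii) *Let $v'_t\propto v_te^{\xi_t}$, and let $\max|\xi_t|$, $|\tau-\tau'|$ and $|b-b'|$ be at most $x\le1$. Then $|\Delta(v',\tau',b')-\Delta(v,\tau,b)|\le CxQ(v)^\nu$.*

(iii) *Deleting entries of $v$ of total mass $x\le1/2$ and renormalizing changes $\Delta$ by at most $Cx^\nu$.*

**Proof.** Since $K_t$ decreases in $|A_t-A_0|$, Chebyshev's sum inequality gives $\sum w_t|A_t-A_0|^q\le\sum v_t|A_t-A_0|^q$. The weights are also independent of the $B_t$. So for any polynomial $\phi_t=\phi(A_0,A_t,B_t)$, all moments of $\sum w_t|\phi_t|$ are bounded uniformly in $v$.

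Write $Q=Q(v)$. We claim that if $E(K_t\phi_t\mid A_0)=0$ and the constants $\xi_t$ satisfy $|\xi_t|\le1$, then
$$\Big\|\sum w_t\xi_t\phi_t\Big\|_4\le CQ^{1/64}. \tag{C.3}$$
Indeed, $E(K_t\mid A_0)=(1+\tau)^{-1/2}e^{-\rho A_0^2/2}$ exceeds $Q^{1/8}$ except with probability $CQ^{1/8}$. Apply Chebyshev's inequality given $A_0$. Outside an event of probability $CQ^{1/8}$,
$$\sum v_tK_t\ge Q^{1/8}/2,\qquad\Big|\sum v_tK_t\xi_t\phi_t\Big|\le Q^{1/4}.$$
On the exceptional event, use Schwarz' inequality and the bounded eighth moment. This proves (C.3).

Now put $\phi_t=Y_t-\rho\sqrt b\,A_0$ for $0\le t\le n$, and $T=\sum_{t\ge1}w_t\phi_t$. Then $E(K_t\phi_t\mid A_0)=0$ for $t\ge1$, and $\Delta=ET^2-2E\phi_0T$. So (C.3) gives (i).

For (ii), interpolate $\tau$, $b$ and the exponents $\xi_t$ linearly. Along this path $Q$ grows by a factor of at most $e^4$. Let a dot denote the derivative along the path, and put $\psi_t=\dot K_t/K_t$. Then
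$$\dot T=\sum w_t(\dot\phi_t+\psi_t\phi_t)+\sum w_t\xi_t\phi_t-T\sum w_t(\xi_t+\psi_t).$$
Differentiating $E(K_t\phi_t\mid A_0)=0$ shows that (C.3) applies to the polynomial $\dot\phi_t+\psi_t\phi_t$, whose coefficients are $O(x)$. Hence $\|\dot T\|_2\le CxQ^{1/64}$. Since also $\|\dot\phi_0\|_2\le Cx$, we obtain (ii).

For (iii), write $\sum w_tY_t=(1-\pi)\hat Y^{(1)}+\pi\hat Y^{(2)}$, where the two estimates use the retained and the deleted entries respectively. Both have bounded moments, and $\pi\le\min(1,x/\sum v_tK_t)$. By Jensen's inequality,
$$\sum v_tK_t\ge\exp\Big\{-\frac\tau2\sum v_t(A_t-A_0)^2\Big\},$$
and the exponent is uniformly subexponential. Therefore $P(\sum v_tK_t<\sqrt x)\le Cx^c$. So $\|\pi\|_4\le Cx^\nu$ for some $\nu>0$, which gives (iii). ∎

**Lemma 7.** *Assume* (A3). *Let $1\le j=|k-d|\le Cd^{4/5}$ and $1-Cd^{-1/2}\log d\le\omega\le2$. Let $v$ and $v'$ be the vectors in* (C.1) *for $(k,\omega\tau_k)$ and $(d,\omega\tau_d)$. They can be coupled so that, except with probability $O(jd^{-3/2}\log^3d)$, there is an index set with two properties. Outside it, $v$ and $v'$ have negligible mass. On it, $\log(v_t'/v_t)$ is constant up to $O(jd^{-1}\log^4d)$.*

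**Proof.** *The coupling.* Put $p=k-1$ and write $\|Z_0\|^2=p+\zeta\sqrt p$. Up to a normalizing constant, the log-density of $\zeta$ is
$$(p/2-1)\log(1+\zeta/\sqrt p)-\zeta\sqrt p/2.$$
Its derivative in $p$ is $O(d^{-3/2}\log^3d)$ on $|\zeta|\le\log d$, and the complement of that interval has negligible probability. So, except with probability $O(jd^{-3/2}\log^3d)$, we can give the two dimensions the same $\zeta$, with $|\zeta|\le\log d$.

Given $\zeta$, the variables $\|Z_t-Z_0\|^2/2$ are independent, with a common distribution function $F$. Represent them as $H(y_t)$, where
$$H(y)=F^{-1}(e^y/n),\qquad y_t=\log(nU_t).$$
Use the same independent uniform variables $U_t$ in both dimensions.

Marginals of log-concave functions are log-concave (Prékopa (1973)). Since $\{(z,e):\|z-Z_0\|^2\le2e\}$ is convex, $F$ is log-concave. Hence $H$ is convex.

*Expansion of $H$.* Put $r=1+\zeta/\sqrt p$. The Laplace transform of $F$ is $e^{p\Lambda(\theta)}$, where
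$$\Lambda(\theta)=-\frac12\log(1+\theta)-\frac{r\theta}{2(1+\theta)}.$$
For $e=-\Lambda'(\theta)$, put $J(e,r)=\theta\Lambda'(\theta)-\Lambda(\theta)$. Then $\partial J/\partial e=-\theta$, and $J=I(\theta/(1+\theta))$ when $r=1$. Uniformly for $\theta$ and $r$ in compact subsets of $(0,\infty)$,
$$F(pe)=\frac{\exp\{-pJ(e,r)\}}{\theta\sqrt{2\pi p\Lambda''(\theta)}}\{1+O(1/p)\}. \tag{C.4}$$
This is the expansion of Bahadur and Ranga Rao (1960). The stated uniformity follows by applying Laplace's method to
$$F(pe)=\frac1{2\pi}\int\exp\big[p\{\Lambda(\theta+iu)+(\theta+iu)e\}\big]\frac{du}{\theta+iu}.$$
The modulus of the integrand is at most its value at $u=0$ times $\{1+u^2/(1+\theta)^2\}^{-p/4}$.

Write (C.4) as $\log F(pe)=-pJ-\frac12\log p+J_1+O(1/p)$, with $J_1(e,r)$ smooth. Let $e=\mathcal E(x,r,h)$ solve $J(e,r)-hJ_1(e,r)=x$. By the implicit function theorem, $\mathcal E$ is smooth near $(a,1,0)$, where $a=k^{-1}\log N$. Its derivative $\chi=-\partial\mathcal E/\partial x$ satisfies $\chi(a,1,0)=1/\tau_*(a)$.

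Put $\bar y=\sqrt d\log^2d$ and $x_y=(\log n-\frac12\log p-y)/p$. Since $F$ is monotone, (C.4) gives $H(y)=p\,\mathcal E(x_y,r,1/p)+O(1/p)$ for $|y|\le\bar y$. Therefore
$$\tau_k\{H(y)-H(0)\}=\int_0^y\Theta(a,s(z))\,dz+O(1/d), \tag{C.5}$$
where
$$\Theta(a,s)=\tau_*(a)\,\chi(a+s_1,1+s_2,s_3),\qquad s(z)=(x_z-a,\ \zeta/\sqrt p,\ 1/p).$$

*Comparison of the dimensions.* We have $\Theta(a,0)=1$ for every $a$, so $\partial\Theta/\partial a=O(\|s\|)$. For $|z|\le\bar y$, $\|s(z)\|=O(d^{-1/2}\log^2d)$. Replacing $k$ by $d$ changes $a$ by $O(j/d)$, and it changes $s(z)$ by $O(jd^{-3/2}\log^2d)$. So it changes the integrand in (C.5) by $O(jd^{-3/2}\log^2d)$, and the left side by $O(jd^{-1}\log^4d)$.

Now $v_t$ is proportional to $\tilde v_t=\exp[-\omega\tau_k\{H(y_t)-H(0)\}]$. The second property thus holds on the index set $\{t:|y_t|\le\bar y\}$.

*The remaining mass.* We have $\partial\Theta/\partial s_1<0$ at $s=0$, and $s_1(z)=-z/p+O(d^{-1}\log d)$. Hence, for $0\le z\le\bar y$,
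$$\omega\,\Theta(a,s(z))\ge1+cz/d-Cd^{-1/2}\log d.$$
The convex function $\omega\tau_k\{H(y)-H(0)\}-y$ vanishes at $0$, and by (C.5) it is at least $c\log^4d$ at $\bar y$. It is then at least $c\log^4d$ for all $y\ge\bar y$. So $\tilde v_t\le\exp(-y_t-c\log^4d)$ whenever $y_t>\bar y$.

Note that $E\sum_{y_t>0}e^{-y_t}=\log n$. Except with probability $O(d^{-2})$, this sum is at most $d^3$ and $|\min_ty_t|\le2\log d$. In that case no $y_t$ lies below $-\bar y$, and $\max_t\tilde v_t\ge d^{-C}$ by (C.5). The mass of $v$ outside the index set is then at most $d^Ce^{-c\log^4d}$. The same argument applies to $v'$. ∎

**Proof of Lemma 4.** Put $b_k=M(k/d)$ and $R_k=\inf_\tau R(k,b_k,\tau)$. We first show that
$$R_k\ge R_d+c/d\qquad\text{for }\delta d\le k\le L,\ k\ne d. \tag{C.6}$$
Write $u=k/d$ and $j=|k-d|$. By (2.5), the function $M(u)g(\alpha/u)$ has its unique maximum at $u=1$. Its left and right derivatives there are
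$$g(\alpha)\{m(1)-\kappa(\alpha)\}>0\qquad\text{and}\qquad-g(\alpha)\kappa(\alpha)<0. \tag{C.7}$$
By continuity, $g(\alpha_d)-M(u)g(\alpha_d/u)\ge cj/d$ for large $d$. So (2.2) gives (C.6) when $j\ge Cd^{4/5}$ with $C$ large.

Now take any sequence $k=k(d)$ with $1\le j\le Cd^{4/5}$. By Lemma 1(i), we can choose $\tau\ge\theta_k$ with $R(k,b_k,\tau)\le R_k+d^{-2}$. By Lemma 1(ii) and (2.2), $W=O(d^{-1/5})$ at this $\tau$.

We claim that $\omega=\tau/\tau_k\to1$. Two facts are needed.

- The quantity $W$ is non-decreasing in $\tau$. Indeed $\sum w_t^2=\Phi(2\tau)/\Phi(\tau)^2$, where $\Phi(\tau)=\sum_te^{-\tau\|X_0-X_t\|^2/2}$ is log-convex.
- For bounded $\tau$ we have $EQ(v)\le CW$, because $w_t\ge v_tK_t$.

Put $\bar\tau=\min(\tau,2\tau_k)$. These facts, (C.2) and Lemma 6(i) give $R(k,b_k,\bar\tau)=V-b_kG(\bar\tau)+o(1)$. Comparison with Lemma 1(ii) gives $G(\bar\tau)\le G(\tau_k)+o(1)$. Since $\tau\ge\theta_k$, the claim follows. We also obtain $EQ(v)=O(d^{-1/5})$ at $\tau$.

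Put $\tau'=\omega\tau_d$. Both $|\tau-\tau'|$ and $|b_k-1|$ are $O(j/d)$. Couple $v$ and $v'$ by Lemma 7. Remove the entries outside the index set by Lemma 6(iii), and compare the remaining entries by Lemma 6(ii). On the exceptional event, use the boundedness of $\Delta$. This gives
$$|E\Delta(v,\tau,b_k)-E\Delta(v',\tau',1)|\le C\frac{j\log^4d}d\{EQ(v)\}^\nu+C\frac{j\log^3d}{d^{3/2}}=o(j/d).$$
Hence, by (C.2),
$$R_k+d^{-2}-R_d\ge G(\omega\tau_*(\alpha_d))-M(u)\,G(\omega\tau_*(\alpha_d/u))-o(j/d).$$
Here $\omega\to1$, $\alpha_d\to\alpha$ and $u\to1$. By the mean value theorem and (C.7), the right side is at least $cj/d$ for large $d$, with $c$ not depending on the sequence. This proves (C.6).

Finally, let $S$ have size $k\ge\delta d$. Since $m$ is non-increasing, $b=\|\beta_S\|^2\le b_k$. By (2.1), $R(k,b,\tau)$ is affine in $b$ and is at least $V$ at $b=0$. So
$$R(S)\ge R_k+(1-b/b_k)(V-R_k),$$
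and $V-R_k\ge c$ by (2.2). If $k\ne d$, apply (C.6). If $k=d$ and $S\ne S_0$, then $1-b/b_k\ge m(1)/d$. ∎

## References

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31**, 1015–1027.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**, 514–560.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos (with discussion). *J. Roy. Statist. Soc. Ser. B* **54**, 427–474.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**, 2667–2696.

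Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econom. Statist.* **89**, 784–789.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* **11**, 2487–2531.

Tschernig, R. and Yang, L. (2000). Nonparametric lag selection for time series. *J. Time Ser. Anal.* **21**, 457–487.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Vieu, P. (1994). Choice of regressors in nonparametric estimation. *Comput. Statist. Data Anal.* **17**, 575–594.

Yao, Q. and Tong, H. (1994). On subset selection in non-parametric stochastic regression. *Statist. Sinica* **4**, 51–70.

Zavatone-Veth, J. A. and Pehlevan, C. (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.

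Zhang, P. (1991). Variable selection in nonparametric regression with continuous covariates. *Ann. Statist.* **19**, 1869–1882.
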